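\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\sS}{\mathsf S}
\newcommand{\sT}{\mathsf T}
\newcommand{\C}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm d_{\mathrm{TV}}}
\newcommand{\Risk}{\mathrm{Risk}}

\title{Conformal Prediction Along Chains of\\ Approximately Sufficient Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted conformal prediction can transfer coverage from several sources to an unlabeled target if one representation is exactly sufficient for the response, makes the target overlap the sources, and has a known likelihood ratio. We study finitely many representations, each of which may lose information and none of which need give overlap. We assume that calibration data are i.i.d.\ from a mixture of sources and that unlabeled points can be resampled given a representation. For finite-valued representations, a stream of unlabeled data is enough for this. Our method carries each calibration label along a random walk through the domains and calibrates on the target points visited. It has finite-sample coverage $1-\alpha$ for any fixed score when the representations are sufficient, and an explicit coverage bound otherwise. Given bounds on the information lost, we determine the minimax calibration risk for absolute residual scores, for every configuration of domains and representations, up to a factor depending only on $\alpha$. The risk is governed by the number of target visits in one excursion of the walk, and the tuned method attains it while retaining coverage.
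\end{abstract}

\section{Introduction}

Suppose that a clinic without annotated slides needs prediction sets for a diagnostic model. The annotated archives come from hospitals that differ from the clinic in both scanner and stain. One feature extractor removes the effect of the scanner, another removes the effect of the stain, and each discards a little diagnostic information. Neither makes the clinic's slides resemble the annotated ones. There is, however, a third site, also without annotations, that uses the clinic's stain and the archives' scanner. Can the labels be carried across this site, and how much coverage is lost on the way?

Conformal prediction gives finite-sample coverage for exchangeable data \cite{vovk}. Weighted conformal prediction (WCP) extends it to covariate shift with a known likelihood ratio \cite{tibshirani}. In high dimensions the overlap that WCP needs is very restrictive \cite{damour}. Ying, Guo, Khamaru and Hung \cite{ying} therefore base their multi-source theory on a \emph{domain-invariant sufficient} (DIS) transformation. This is a single map that retains all information about the response and under which the sources cover the target. They identify likelihood ratio estimation as a bottleneck, and they ask what remains true when the map is only approximately invariant or sufficient. In the example above no DIS transformation is at hand, even approximately.

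This paper solves the calibration problem for an arbitrary finite family of approximately sufficient representations, with the approximation measured by conditional mutual information. The basic operation is to encode a point and then draw an unlabeled point with the same code. We assume that this operation is available. Repeating it gives a random walk that can pass from the labeled sources to the target through other domains. For calibration data drawn i.i.d.\ from a mixture of sources, we prove the following.
\begin{enumerate}
\item Labels carried along excursions of the walk can be used for conformal calibration, although they are dependent and were never observed in the target. With sufficient representations, coverage is at least $1-\alpha$ for every sample size and every fixed score. No likelihood ratio is evaluated. Otherwise the loss of coverage has an explicit bound (Theorem~\ref{thm:cover}).
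\item Given bounds on the information lost, a number $\omega^\star$ computed from the walk is the minimax calibration risk, up to a factor depending only on $\alpha$ (Theorem~\ref{thm:minimax}). This holds for each configuration separately, without overlap, moment, smoothness or mixing conditions. The upper bound applies to all continuously distributed scores. The lower bound applies to absolute residuals and to all procedures, including those that know every covariate distribution.
\item With exactly sufficient representations, this risk tends to zero if and only if the target overlaps the sources on the information common to all the representations (Corollary~\ref{cor}). The method never has to construct this common information.
\end{enumerate}

\subsection*{Related work}
Multi-source conformal methods use pooling or merging \cite{ying,plassier}, group weights \cite{bhattacharyya}, or localization \cite{hore}. These methods compare the target with the labeled data in a single space. Minimax results for fixed-score calibration under a known shift were recently obtained in terms of the $\chi^2$ divergence \cite{isaev,pournaderi}. In our setting this divergence may be infinite under every available representation. For a single lossy representation, related bias bounds appear in \cite{johansson,chernozhukov}. Balancing weights also replace overlap by assumptions on the outcome \cite{bruns}. When the covariate distributions are known, the theory of linear functionals \cite{donoho} suggests that a modulus of continuity governs the risk. Our contribution is to express the risk through the law of an excursion, and to attain it by a conformal method that uses only sampling.

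Several ingredients come from other fields. Multiple sufficient views underlie co-training \cite{blum}, and their relaxation by conditional mutual information is used in \cite{sridharan}. Intersections of sufficient $\sigma$-fields are studied in \cite{burkholder}. Random walks and electrical networks are standard in label propagation \cite{zhu}. Connectivity and intermediate domains have been used to bound target classification error \cite{kumar,cai,shen}. Running a reversible chain in both directions from the test point is an idea of Besag and Clifford \cite{besag}, and exact inference with unbiased random weights is the pseudo-marginal principle \cite{andrieu}. Our proofs use Kac's excursion formula \cite{kac} and the forward--backward martingale decomposition of \cite{lyons,naor}.

\section{Problem formulation}

A \emph{state} $V=(D,X)$ consists of a domain index and a covariate. All spaces are standard Borel. Domain $0$ is the target, domains $1,\dots,K$ are labeled sources, and any further domains are unlabeled. Let $\sT=\{D=0\}$ and $\sS=\{D\in[K]\}$. We fix a mixture $\mu$ of all the domains, with $\pi_\sS=\mu(\sS)>0$ and $\pi_\sT=\mu(\sT)>0$, and write
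\[
P=\mu(\,\cdot\mid\sS),\qquad Q=\mu(\,\cdot\mid\sT).
\]
Let $\Lambda_v$ be the unknown law of the response $Y\in\mathcal Y$ given $V=v$. As in the hierarchical model of \cite{ying}, the calibration pairs $(V_i,Y_i)$, $i\in[n]$, are i.i.d.\ from $P\times\Lambda$. The test pair $(V_0,Y_0)\sim Q\times\Lambda$ is independent of them and has covariate $X_0$. The score $s(x,y)\in\mathbb R$ is fixed or trained on separate data, and may depend on the raw covariate in any way.

\subsection*{Encoders and their defects}
\begin{definition}
An \emph{encoder} $\Phi_j$ is a possibly randomized map from states to codes. Let $V\sim\mu$, and given $V$ draw $Y\sim\Lambda_V$ and $Z_j\sim\Phi_j(V)$ independently. The \emph{defect} of $\Phi_j$ is
\[
I_j=I(Y;V\mid Z_j)=\E\,\mathrm{KL}\big(\Lambda_V\,\|\,\mathrm{Law}(Y\mid Z_j)\big).
\]
Its \emph{decoder} takes a code $z$ and draws a state from $\mathrm{Law}(V\mid Z_j=z)$.
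\end{definition}

We are given encoders $\Phi_1,\dots,\Phi_J$ and their decoders. A decoder involves no labels, and Section~\ref{sec:impl} discusses how to obtain one. Since $V$ includes the domain, the defect measures failures of both sufficiency and invariance. It is taken under $\mu$, so a bound on it is also an assumption about the unlabeled domains.

The definition covers several familiar assumptions. A shared conditional law means that the encoder $Z=X$ has zero defect. A DIS transformation is a deterministic encoder with zero defect that also gives overlap. A random augmentation is a randomized encoder. A representation trusted only on some domains is an encoder that returns $V$ itself on the other domains.

\paragraph{Calibration risk}
Coverage alone can be achieved by trivial sets, so we also measure the distance from the set that unlimited target labels would give. Let $G(t)=\Prob\{s(X_0,Y_0)\ge t\}$. When $G$ is continuous, the oracle set $\C^\star(x)=\{y:G(s(x,y))>\alpha\}$ has coverage exactly $1-\alpha$. Define
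\[
\Risk(\C)=\Prob\{Y_0\in\C(X_0)\,\triangle\,\C^\star(X_0)\}.
\]
This risk bounds the mean absolute deviation of the calibration-conditional coverage from $1-\alpha$.

\section{Conformal prediction with multiple representations}

\subsection{Excursion conformal prediction}
Fix a probability vector $\theta$ on $[J]$ and a stopping probability $\kappa\in(0,1]$. One \emph{step} from a state $v$ draws $j\sim\theta$, encodes $v$ by $\Phi_j$, and decodes the result. Call this transition kernel $R$. A \emph{stopped walk} takes repeated steps. Each time a step lands in $\sS$, the walk stops with probability $\kappa$.

The procedure uses the following walks, with independent randomness.
\begin{enumerate}
\item For each $i\in[n]$, run a stopped walk from $V_i$. Its path is the excursion $\xi_i$.
\item Run two stopped walks from $V_0$. Reverse the first and join it to the second at $V_0$. This gives the test excursion $\xi_0$, which starts and ends in $\sS$.
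\end{enumerate}
Let $\mathcal T_i$ be the set of times at which $\xi_i$ is in $\sT$, let $X_{i,t}$ be its covariate at time $t$, and put $W_i=|\mathcal T_i|$. Note that $W_0\ge1$, since $\xi_0$ passes through the test point. We give the label $Y_i$ to all target visits of $\xi_i$, and the candidate label $y$ to all target visits of $\xi_0$. The p-value is the fraction of these visits that score at least as high as the test point:
\begin{equation}\label{eq:p}
p(y)=\frac{\sum_{t\in\mathcal T_0}\one\{s(X_{0,t},y)\ge s(X_0,y)\}+\sum_{i=1}^n\sum_{t\in\mathcal T_i}\one\{s(X_{i,t},Y_i)\ge s(X_0,y)\}}{W_0+W_1+\dots+W_n}.
\end{equation}
The prediction set is $\C^{\mathrm E}(X_0;1-\alpha)=\{y:p(y)>\alpha\}$. If either test walk never stops, we put $W_0=\infty$ and return $\mathcal Y$. Section~\ref{sec:impl} replaces this rule by a finite cutoff.

\begin{theorem}\label{thm:cover}
Let $I_\theta=\sum_j\theta_jI_j$ be finite. For every $n$, $\kappa$, fixed score and $\alpha\in(0,1)$,
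\begin{equation}\label{eq:cover}
\Prob\{Y_0\in\C^{\mathrm E}(X_0;1-\alpha)\}\ge1-\alpha-\inf_{0<\lambda<\infty}\left[\Prob\{\lambda<W_0<\infty\}+4\sqrt{\frac{I_\theta}{\pi_\sT}\,\E[W_0;W_0\le\lambda]}\right].
\end{equation}
In particular, coverage is at least $1-\alpha$ when all defects vanish. If $\E W_0<\infty$, it is at least $1-\alpha-4\sqrt{I_\theta\,\E W_0/\pi_\sT}$.
\end{theorem}

The reason is that a finite test excursion is distributed as a calibration excursion, size-biased by its number of target visits. On the space of paths, the likelihood ratio is therefore proportional to a count that we observe. The correction in \eqref{eq:cover} comes from the drift of $\Lambda_v$ along the path. Reversibility bounds this drift in terms of the number of target visits, however many steps the walk takes elsewhere.

\subsection{Minimax calibration risk}
Suppose now that budgets $\eps_1,\dots,\eps_J\in[0,\infty)$ are given, and that all we know about $\Lambda$ is that $I_j\le\eps_j$ for every $j$. Call a pair $(\theta,\eps)$ \emph{admissible} if $\eps>0$ and $\eps\ge\sum_j\theta_j\eps_j$. For such a pair, use the stopping probability
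\begin{equation}\label{eq:kappa}
\kappa=\frac{n\eps}{\pi_\sS+n\eps},
\end{equation}
and let $\omega=\omega(\theta,\eps)\in(0,1]$ solve
\begin{equation}\label{eq:omega}
\E\min\left\{\frac{\eps W_0}{\pi_\sT\,\omega},\,1\right\}=\omega.
\end{equation}
There is exactly one solution, because the left side is continuous, nonincreasing, at most one, and tends to one as $\omega\downarrow0$. Let $\omega^\star$ be the infimum of $\omega(\theta,\eps)$ over admissible pairs. These numbers do not depend on $\Lambda$ or on the score.

\begin{theorem}\label{thm:minimax}
Fix any $\mu$, encoders, budgets, $n\ge1$ and $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] For every admissible pair, every fixed score and every $\Lambda$ meeting the budgets, the set $\C^{\mathrm E}(X_0;1-\alpha+4\omega)$ has coverage at least $1-\alpha$. If $G$ is continuous, its risk is at most $39\,\omega$.
\item[(b)] Let $\mathcal Y=\mathbb R$ and $s(x,y)=|y-m(x)|$, where $m$ is any fixed predictor. Then
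\[
\frac{\min(\alpha,1-\alpha)}{15}\;\omega^\star\ \le\ \inf_{\C}\ \sup_{\Lambda}\ \Risk(\C)\ \le\ 39\,\omega^\star.
\]
The supremum is over all $\Lambda$ that meet the budgets and have continuous $G$. The infimum is over all randomized procedures, which may know $\mu$. Both bounds also hold if the procedures are required to have coverage $1-\alpha$ on this class.
\end{enumerate}
\end{theorem}

The constants do not depend on the number of domains or encoders. Zero budgets are allowed, so the theorem includes models with a shared conditional law and models with exact sufficiency.

In the exact case the theorem identifies the weakest possible overlap condition. Let $\mathcal G$ be the $\sigma$-field of sets $A$ such that, for each $j$, the indicator $\one_A(V)$ is almost surely a function of $Z_j$ when $V\sim\mu$.

\begin{corollary}\label{cor}
Let all budgets be zero. The following are equivalent:
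\begin{enumerate}
\item[(i)] $\omega^\star\to0$ as $n\to\infty$;
\item[(ii)] $Q$ is absolutely continuous with respect to $P$ on $\mathcal G$;
\item[(iii)] $W_0<\infty$ almost surely, for uniform $\theta$ and $\kappa=1/2$.
\end{enumerate}
\end{corollary}

For one deterministic encoder, (ii) is overlap of the latent distributions. Each further encoder can only shrink $\mathcal G$, and so can only weaken the condition.

\subsection{Implementation from unlabeled data}\label{sec:impl}
\begin{proposition}\label{prop}
Let $(\theta,\eps)$ be admissible, let $\Lambda$ meet the budgets, and let $G$ be continuous.
\begin{enumerate}
\item[(a)] The calibration excursions together take at most $n/\pi_\sS+1/\eps$ steps in expectation. Returning $\mathcal Y$ whenever the test excursion needs more than $1/\eps$ steps preserves the coverage guarantees and adds at most $2\omega$ to the risk.
\item[(b)] If every $Z_j$ takes at most $L$ values, the decoders can be implemented exactly from i.i.d.\ unlabeled draws from $\mu$. Part (a) then holds with draws in place of steps, and with both counts multiplied by $L$.
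\item[(c)] Suppose that approximate decoders are used, with total variation error at most $\delta$ on average over $j\sim\theta$ and the code $Z_j$ of $V\sim\mu$. Put $\lambda=\pi_\sT\omega/\eps$, where $\omega$ refers to the exact decoders. Discard calibration excursions that never stop or have $W_i>\lambda$, and return $\mathcal Y$ if $W_0>\lambda$. At nominal level $1-\alpha$, the risk, and hence the coverage error, is at most $(35+6\delta/\eps)\,\omega$.
\end{enumerate}
\end{proposition}

In Theorem~\ref{thm:minimax}(a) and Proposition~\ref{prop}, $\omega$ may be replaced throughout by any upper bound on it. A continuous encoder can be quantized in order to apply (b), provided that its budget includes the information lost by quantization.

\section{Examples}
By \eqref{eq:omega}, $\omega^2\le\eps\,\E W_0/\pi_\sT$. Let $h$ be the minimal nonnegative solution of
\begin{equation}\label{eq:h}
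h=\one_\sT+(1-\kappa\one_\sS)Rh.
\end{equation}
For $v\in\sT$, $h(v)$ is the expected number of target visits of a stopped walk from $v$. Hence $\E W_0\le2Q(h)$, where $Q(h)=\int h\,dQ$; Appendix~\ref{app:minimax} covers walks that never stop.

\subsection{One approximate DIS transformation}
Take one deterministic encoder $Z=\Phi(X)$ and $\pi_\sS=\pi_\sT=1/2$. Suppose that the latent likelihood ratio $w=dQ_\Phi/dP_\Phi$ exists and that $B=\E_Qw(Z)<\infty$. The walk keeps its code $z$, and its states after the first are i.i.d. The expected number of further target visits before it stops is $w(z)/\kappa$. Thus $\E W_0=1+2B/\kappa$, where $B\ge1$. Theorem~\ref{thm:cover} with $\kappa=1$ gives
\[
\Prob\{Y_0\in\C^{\mathrm E}(X_0;1-\alpha)\}\ge1-\alpha-10\sqrt{B\,I(Y;V\mid Z)}.
\]
This is a relaxed coverage bound of the kind requested in \cite{ying}. The procedure does not know $w$, and its score need not factor through $\Phi$. With the choice \eqref{eq:kappa}, we also get $\omega^\star\le\sqrt{2B/n+6B\eps_1}$.

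\subsection{A chain of domains}
Arrange $J+1$ equally weighted domains in a line, with $J\ge2$. The target is at position $0$, the only labeled source is at position $J$, and the others are unlabeled. Each state determines a content variable $U$, with positive density $p_d$ at position $d$. At positions $j-1$ and $j$, the code $Z_j$ is one and the same injective function of $U$. At other positions it reveals the whole state. Suppose that $\int p_0^2/p_d\le B$ for all $d$. Suppose also that the defect of $\Phi_j$, conditional on its two domains, is at most $\iota$. The budgets are then $\eps_j=2\iota/(J+1)$.

If any encoder is omitted, the walk cannot reach the source and $\omega^\star=1$. By Theorem~\ref{thm:minimax}(b), no method based on the sufficiency of a single encoder can have vanishing worst-case risk.

With all encoders and uniform $\theta$, the walk preserves $U=u$. Equation \eqref{eq:h} then describes resistors in series. A current $p_0(u)/(J+1)$ enters at the target. It crosses the resistances $J(J+1)\{1/p_{j-1}(u)+1/p_j(u)\}$ and leaves through the resistance $1/\{n\eps p_J(u)\}$. At the target, therefore,
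\[
\frac{\eps}{\pi_\sT}\,h=\frac{p_0}{n\,p_J}+\eps J(J+1)\sum_{j=1}^J\Big(\frac{p_0}{p_{j-1}}+\frac{p_0}{p_j}\Big),
\qquad\text{so}\qquad
\omega^\star\le\sqrt{\frac{2B}{n}+8J^2B\,\iota}.
\]
For fixed $J$ and $B$, the rate $n^{-1/2}$ is attained as soon as $\iota=O(1/n)$, although the target and the source are mutually singular under every encoder.

\section{Conclusion and future work}
Coverage can be transferred through several imperfect representations when no single one gives overlap. The law of one excursion count determines the best achievable calibration, and the same excursions give a conformal method that achieves it.

Some limitations remain. The budgets concern unlabeled domains, so they are sensitivity parameters that source labels cannot verify in general. The results require exact or accurate decoders, and they concern marginal coverage and the calibration of a given score. The numerical constants are conservative, and we have not evaluated the method empirically. Adapting to unknown budgets and finding the minimal amount of unlabeled data are natural next questions.

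\appendix
\section{Two lemmas on excursions}

Throughout the appendix, $V\sim\mu$ and $V'$ is one step from $V$. Given the index $j$ and the code, $V$ and $V'$ are i.i.d. Hence $R$ is reversible with respect to $\mu$, and for bounded $f$,
\begin{equation}\label{eq:dirichlet}
\langle f,f-Rf\rangle_\mu=\tfrac12\E\{f(V')-f(V)\}^2=\sum_j\theta_j\mathcal E_j(f),\qquad \mathcal E_j(f):=\E\,\mathrm{Var}\{f(V)\mid Z_j\}.
\end{equation}
Write a path as $\xi=(\xi(0),\dots,\xi(\zeta))$, and let $W$ be its number of target visits. Define the finite measure $\nu=\kappa\pi_\sS\,\mathrm{Law}(\xi_1)$, and write $\nu[\cdot]$ for integrals against it. Let $\tau$ be the position of the test point in $\xi_0$.

\begin{lemma}\label{lem:kac}
The excursion $\xi_1$ is almost surely finite, and $\nu$ is invariant under path reversal. For nonnegative measurable $g$ and $H$,
\begin{align}
\nu\Big[\sum_{t<\zeta}g(\xi(t),\xi(t+1))\Big]&\le\E g(V,V'),\label{eq:occ}\\
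\pi_\sT\,\E[H(\xi_0,\tau);W_0<\infty]&=\nu\Big[\sum_{t:\,\xi(t)\in\sT}H(\xi,t)\Big].\label{eq:palm}
\end{align}
\end{lemma}

\begin{proof}
Let $(U_t)_{t\in\mathbb Z}$ be the stationary chain with kernel $R$ and marginal $\mu$. Mark each visit to $\sS$ independently with probability $\kappa$. Time $0$ is marked with probability $\kappa\pi_\sS$. Given this event, the path from $0$ to the next mark has the law of $\xi_1$. It is finite by the Poincar\'e recurrence theorem.

Let $A_{k,l}$ be the event that $k<l$ are consecutive marks. The restriction of $\nu$ to $\{\zeta=l\}$ is the law of $(U_0,\dots,U_l)$ on $A_{0,l}$. The marked chain is reversible, so this measure is invariant under reversal. By stationarity,
\[
\nu\Big[\sum_{t<\zeta}H(\xi,t)\Big]=\sum_{l\ge1}\sum_{t=0}^{l-1}\E\big[H((U_{-t},\dots,U_{l-t}),t);\,A_{-t,l-t}\big].
\]
The events on the right are disjoint. Taking $H(\xi,t)=g(\xi(t),\xi(t+1))$ gives \eqref{eq:occ}.

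For \eqref{eq:palm}, multiply $H$ by $\one\{\xi(t)\in\sT\}$. This restricts the right side to the event $U_0\in\sT$, which has probability $\pi_\sT$. Given this event, $U_0\sim Q$ and time $0$ is unmarked. Given $U_0$, the past and the future are independent chains with kernel $R$. The path between the two marks around $0$ is therefore distributed as the test excursion.
\end{proof}

\begin{lemma}\label{lem:drift}
Let $\Delta(\xi)=\max_{0<t<\zeta}\TV(\Lambda_{\xi(t)},\Lambda_{\xi(0)})$, with $\Delta=0$ if $\zeta=1$. Then $\nu[\Delta^2]\le16I_\theta$.
\end{lemma}

\begin{proof}
It suffices to treat finite $\mathcal Y$. Indeed, along increasing finite partitions that generate the Borel sets, the total variation distances increase to their full values, and the defects never exceed $I_j$.

Let $F(v)$ be the vector of square roots of the probabilities of $\Lambda_v$. We use the standard inequalities $\TV(p,q)^2\le\|\sqrt p-\sqrt q\|^2\le\mathrm{KL}(p\|q)$. A conditional mean minimizes squared error, so
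\[
\E\big\|F(V)-\E[F(V)\mid Z_j]\big\|^2\le\E\big\|F(V)-\sqrt{\mathrm{Law}(Y\mid Z_j)}\big\|^2\le I_j.
\]
Put $\sigma^2=\E\|F(V')-RF(V)\|^2$ and $\ell^2=\E\|RF(V)-F(V)\|^2$. Orthogonality and \eqref{eq:dirichlet} give
\[
\sigma^2+\ell^2=\E\|F(V')-F(V)\|^2\le2I_\theta.
\]

Along a path write $F_t=F(\xi(t))$ and $b_t=(RF-F)(\xi(t))$. Set $M_t=F_t-F_0-\sum_{r<t}b_r$. Under the law of $\xi_1$, the process $M_{t\wedge\zeta}$ is a martingale. By \eqref{eq:occ} and Doob's inequality,
\[
\nu\big[\|M_\zeta\|^2\big]\le\sigma^2,\qquad\nu\big[\max_{t\le\zeta}\|M_t\|^2\big]\le4\sigma^2.
\]
Let $\widetilde M$ be the same functional of the reversed path. By Lemma~\ref{lem:kac}, it satisfies the same bounds. Since $\widetilde M_\zeta-\widetilde M_{\zeta-t}=F_0-F_t-\sum_{r=1}^tb_r$, we have
\[
2(F_t-F_0)=M_t-\widetilde M_\zeta+\widetilde M_{\zeta-t}+b_0-b_t.
\]
For $0<t<\zeta$ we also have $\|b_0-b_t\|^2\le2\sum_{r<\zeta}\|b_r\|^2$. By \eqref{eq:occ}, the $\nu$-integral of the right side is at most $2\ell^2$. The triangle inequality in $L^2(\nu)$ now gives
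\[
2\,\nu[\Delta^2]^{1/2}\le5\sigma+\sqrt2\,\ell\le\sqrt{27(\sigma^2+\ell^2)}\le\sqrt{54I_\theta}\le8\sqrt{I_\theta}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:cover}}

On $\{W_0<\infty\}$, the conditional law of $Y_0$ given $(\xi_0,\tau)$ is $\Lambda_{\xi_0(\tau)}$. Construct a label $Y'$ with conditional law $\Lambda_{\xi_0(0)}$, maximally coupled with $Y_0$, independently of the calibration data and their excursions.

\paragraph{Coverage of the coupled label}
Let $(\xi_{n+1},Y_{n+1})$ be one more independent labeled calibration excursion. Consider all target visits of the excursions $1,\dots,n+1$, each carrying the label of its excursion. Let $p_{i,t}$ be the fraction of these visits whose score is at least that of visit $(i,t)$. At most $\alpha\sum_{i=1}^{n+1}W_i$ visits have $p_{i,t}\le\alpha$. To see this, consider the lowest scoring such visit: all the others are counted in its p-value.

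By \eqref{eq:palm} and the exchangeability of the $n+1$ labeled excursions,
\begin{align*}
\Prob\{p(Y')\le\alpha,\ W_0<\infty\}
&=\frac{\kappa\pi_\sS}{\pi_\sT}\,\E\sum_{t\in\mathcal T_{n+1}}\one\{p_{n+1,t}\le\alpha\}\\
&=\frac{\kappa\pi_\sS}{\pi_\sT(n+1)}\,\E\,\#\{(i,t):p_{i,t}\le\alpha\}\\
&\le\alpha\,\frac{\kappa\pi_\sS}{\pi_\sT}\,\E W_1=\alpha\,\Prob\{W_0<\infty\}\le\alpha.
\end{align*}

\paragraph{Bound on the coupling error}
By \eqref{eq:palm}, $\nu[W^2;W\le\lambda]=\pi_\sT\E[W_0;W_0\le\lambda]$. Using \eqref{eq:palm} again, then the Cauchy--Schwarz inequality and Lemma~\ref{lem:drift},
\begin{equation}\label{eq:couple}
\Prob\{Y'\ne Y_0,\ W_0\le\lambda\}\le\frac{\nu[W\Delta;W\le\lambda]}{\pi_\sT}\le4\sqrt{\frac{I_\theta}{\pi_\sT}\,\E[W_0;W_0\le\lambda]}.
\end{equation}
Miscoverage requires $W_0<\infty$. It then implies that $p(Y')\le\alpha$, or that $W_0>\lambda$, or that the event in \eqref{eq:couple} occurs. This proves \eqref{eq:cover}. The two special cases follow by letting $\lambda\to\infty$.\qed

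\section{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

For an admissible pair, set
\[
\eta=\frac{\eps}{\pi_\sT},\qquad\lambda=\frac\omega\eta,\qquad c=\frac{\kappa\pi_\sS}{n\pi_\sT},\qquad a=\Prob\{W_0>\lambda\},\qquad b=\sqrt{\eta\,\E[W_0;W_0\le\lambda]}.
\]
By \eqref{eq:kappa}, $c\le\eta$, and so $c\lambda\le\omega$. By \eqref{eq:omega}, $a+b^2/\omega\le\omega$. This inequality also holds if $\omega$ is replaced by a larger number, and it is all that the upper bounds use. Since $1-x^2+4x\le4$ on $[0,1]$, it implies
\begin{equation}\label{eq:ab}
a\le\omega,\qquad a+4b\le4\omega.
\end{equation}

\subsection*{Upper bound}
Let $\beta=\alpha-4\omega$. If $\beta\le0$, the set equals $\mathcal Y$ because $p(y)>0$, and its risk is $\alpha\le4\omega$. Assume now that $\beta>0$. Since $I_\theta\le\eps$, Theorem~\ref{thm:cover} and \eqref{eq:ab} bound the miscoverage by $\beta+4\omega=\alpha$.

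To bound the risk, define for $t\in[-\infty,\infty)$
\[
\widehat G(t)=c\sum_{i=1}^n\sum_{r\in\mathcal T_i}\one\{s(X_{i,r},Y_i)\ge t\},\qquad\Gamma=\sup_t|\widehat G(t)-G(t)|.
\]
Split $\widehat G=\widehat G_\le+\widehat G_>$ according to whether $W_i\le\lambda$ or $W_i>\lambda$. We bound three terms.

First, \eqref{eq:palm} gives $\E\sup_t\widehat G_>(t)=nc\,\E[W_1;W_1>\lambda]\le a$.

Second, \eqref{eq:palm} gives $\E\widehat G_\le(t)=\Prob\{s(X_0,Y')\ge t,\ W_0\le\lambda\}$. By \eqref{eq:couple}, this is within $a+4b$ of $G(t)$.

Third, let $A_i=cW_i\one\{W_i\le\lambda\}$. Let $S_i$ be the score of a uniformly chosen target visit of $\xi_i$, or zero if there is none. Then $\widehat G_\le(t)$ is the conditional mean of $\sum_iA_i\one\{S_i\ge t\}$ given the labeled excursions. Jensen's inequality and symmetrization with independent signs $e_i$ give
\[
\E\sup_t|\widehat G_\le(t)-\E\widehat G_\le(t)|\le2\,\E\sup_t\Big|\sum_ie_iA_i\one\{S_i\ge t\}\Big|\le4\sqrt{n\,\E A_1^2}.
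\]
The last step is Doob's inequality, applied conditionally after sorting the $S_i$. By \eqref{eq:palm}, $n\E A_1^2=c\,\E[W_0;W_0\le\lambda]\le b^2$.

Adding the three terms gives $\E\Gamma\le2(a+4b)\le8\omega$.

Let $S_0=s(X_0,Y_0)$. The variable $G(S_0)$ is uniform on $[0,1]$ and independent of $\Gamma$. On $\{W_0\le\lambda\}$, formula \eqref{eq:p} shows that $Y_0$ is covered exactly when
\[
\widehat G(S_0)-\beta\widehat G(-\infty)+c(N_0-\beta W_0)>0,
\]
where $N_0\in[0,W_0]$ is the first sum in the numerator of \eqref{eq:p}. The left side is within $2\Gamma+\omega$ of $G(S_0)-\beta$. Hence the coverage event differs from $\{G(S_0)>\beta\}$ with probability at most
\begin{equation}\label{eq:risk}
\Prob\{W_0>\lambda\}+2\,\E(2\Gamma+\omega)\le35\,\omega.
\end{equation}
Adding $\Prob\{\beta<G(S_0)\le\alpha\}=4\omega$ proves (a). Taking the infimum over admissible pairs gives the upper bound in (b).

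\subsection*{Lower bound}
We construct a perturbation of $\Lambda$ that respects the budgets, is hard to detect on the sources, and has size of order $\omega^\star$ on the target.

\paragraph{Step 1: a truncated potential}
Fix an admissible pair. Let $h_0=0$ and $h_{k+1}=\one_\sT+(1-\kappa\one_\sS)Rh_k$. These bounded functions increase to the function $h$ of \eqref{eq:h}. By Poincar\'e recurrence, a walk from $V_0\sim Q$ that never stops almost surely visits $\sT$ infinitely often. Hence $\E[W_0\mid V_0]\le2h(V_0)$ almost surely, including when $W_0$ can be infinite.

Put $\gamma=\kappa/(1-\kappa)=n\eps/\pi_\sS$. Since $h_k\le h_{k+1}$ and $\sS\cap\sT=\emptyset$,
\[
h_k-Rh_k+\gamma\one_\sS h_k\le\one_\sT.
\]
Define the bilinear form
\[
\mathcal B(f,g)=\tfrac12\E\big[\{f(V')-f(V)\}\{g(V')-g(V)\}\big]+n\eps P(fg)=\langle f,\,g-Rg+\gamma\one_\sS g\rangle_\mu.
\]
Let $\rho=2\eta/\omega$ and $g_k=\min(\rho h_k,1)$. Truncation at one is nondecreasing, is $1$-Lipschitz, and fixes zero. Therefore
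\[
\mathcal B(g_k,g_k)\le\rho\,\mathcal B(g_k,h_k)\le\rho\,\mu(g_k\one_\sT)=\frac{2\eps}{\omega}\,Q(g_k).
\]
By bounded convergence, the outer inequality also holds for $g=\min(\rho h,1)$. Conditional Jensen's inequality and \eqref{eq:omega} give $Q(g)\ge\omega\ge\omega^\star$. Thus $f=\omega^\star g/Q(g)$ satisfies
\begin{equation}\label{eq:f}
0\le f\le1,\qquad Q(f)=\omega^\star,\qquad\sum_j\theta_j\mathcal E_j(f)+n\eps P(f^2)\le2\eps.
\end{equation}

\paragraph{Step 2: meeting all budgets at once}
The set
\[
\mathcal F=\{f\in L^2(\mu):0\le f\le1,\ Q(f)=\omega^\star,\ nP(f^2)\le2\}
\]
is nonempty, convex, bounded and closed, and hence weakly compact. The function
\[
\phi(f,\theta)=\sum_j\theta_j\{\mathcal E_j(f)-2\eps_j\}
\]
is convex and weakly lower semicontinuous in $f$, and linear in $\theta$. For such a function on a product of compact convex sets, the minimax theorem \cite{sion} gives $\min_f\max_\theta\phi=\max_\theta\min_f\phi$. For each $\theta$, letting $\eps\downarrow\sum_j\theta_j\eps_j$ in \eqref{eq:f} shows that $\min_f\phi(f,\theta)\le0$. So there is one $f\in\mathcal F$ with $\mathcal E_j(f)\le2\eps_j$ for every $j$. Fix a version of it with values in $[0,1]$.

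\paragraph{Step 3: two hypotheses}
First consider $\mathcal Y=[0,1]$ with score $y$. Let $\psi=1$ on $[0,1/2]$ and $\psi=-1$ on $(1/2,1]$. Let $\Lambda^\pm_v$ have density $1\pm f(v)\psi(y)/5$, which lies in $[4/5,6/5]$. Bounding KL by $\chi^2$ gives $I_j\le\mathcal E_j(f)/20\le\eps_j$, so both laws meet the budgets.

In the same way, the KL divergence between the two calibration samples is at most $nP(f^2)/5\le2/5$. By Pinsker's inequality, their total variation distance is less than $1/2$. The test covariate, unlabeled data and auxiliary randomness do not increase this distance.

The target distribution functions are $t\pm(\omega^\star/5)\min(t,1-t)$. Write $\bar\alpha=\min(\alpha,1-\alpha)$. At $t=1-\alpha$ they equal $1-\alpha\pm\bar\alpha\omega^\star/5$, and their slopes are at most $6/5$. Their $(1-\alpha)$-quantiles $t_\pm$ therefore satisfy $t_--t_+\ge\bar\alpha\omega^\star/3$.

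For any procedure, let $\ell_\pm$ be the Lebesgue measure of $\C(X_0)\triangle[0,t_\pm)$. Then $\ell_++\ell_-\ge t_--t_+$, and the risk under $\Lambda^\pm$ is at least $\frac45\E_\pm\ell_\pm$. The larger of the two risks is thus at least
\[
\frac12\cdot\frac45\cdot\Big(1-\frac12\Big)(t_--t_+)\ge\frac{\bar\alpha\,\omega^\star}{15}.
\]

\paragraph{Step 4: absolute residuals}
Let $\widetilde Y$ have the law of Step 3 and put $Y=M\widetilde Y$, with $M>0$. The defects are unchanged, and the score $|Y-m(X)|$ has a continuous law. As $M\to\infty$, this score divided by $M$ converges almost surely to $\widetilde Y$. Its distribution function converges uniformly, because the limit is continuous. Hence the oracle coverage event differs from $\{\widetilde Y_0<t_\pm\}$ with probability $o(1)$, and this error does not depend on the procedure. Applying Step 3 to the sets $(\C/M)\cap[0,1]$ gives a worst-case risk of at least $\bar\alpha\omega^\star/15-o(1)$. Letting $M\to\infty$ completes the proof.\qed

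\section{Proofs of Corollary~\ref{cor} and Proposition~\ref{prop}}

\begin{proof}[Proof of Corollary~\ref{cor}]
(i)$\Rightarrow$(ii). Suppose that $A\in\mathcal G$ has $P(A)=0<Q(A)$. For any $\theta$, a test walk started in $A$ almost surely stays in $A$ and avoids $\sS$. By \eqref{eq:omega}, $\omega\ge\Prob\{W_0=\infty\}\ge Q(A)$ for every admissible pair and every $n$.

(ii)$\Rightarrow$(iii). Let $f(v)$ be the probability that a walk from $v$ never stops, when stopping is also allowed at time zero. Then $f=(1-\kappa\one_\sS)Rf\le Rf$. Since $\mu(f)=\mu(Rf)$, we get $f=Rf$ $\mu$-almost everywhere and $f=0$ $P$-almost everywhere. By \eqref{eq:dirichlet}, every $\mathcal E_j(f)$ vanishes, so $\{f>0\}\in\mathcal G$. This set is $P$-null, and hence $Q$-null.

(iii)$\Rightarrow$(i). Take uniform $\theta$ and $\eps=\pi_\sS/n$, so that $\kappa=1/2$. The law of $W_0$ does not depend on $n$. For each fixed $\omega>0$, the left side of \eqref{eq:omega} tends to zero by dominated convergence. Hence the solution tends to zero.
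\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
We use the notation of Appendix~\ref{app:minimax}. For $g\ge0$, \eqref{eq:palm} and \eqref{eq:occ} give
\begin{equation}\label{eq:edges}
\E\Big[\sum_tg(\xi_0(t),\xi_0(t+1));\ W_0\le\lambda\Big]\le\frac{\lambda}{\pi_\sT}\,\E g(V,V')=\frac\omega\eps\,\E g(V,V').
\end{equation}

(a) Take $g=1$. By \eqref{eq:occ}, the expected total length of the calibration excursions is at most $n/(\kappa\pi_\sS)=n/\pi_\sS+1/\eps$. By \eqref{eq:edges} and Markov's inequality, the cutoff is exceeded with probability at most $a+\omega\le2\omega$. The cutoff can only enlarge the set.

(b) To decode $z$, draw states from $\mu$ and encode them until the code equals $z$. The accepted state has the required law. Given $(j,z)$, the number of draws is independent of the accepted state and has mean $1/\Prob\{Z_j=z\}$. Let $g(v,v')$ be the expected number of draws in a step, given its endpoints. This function is symmetric, because $V$ and $V'$ are i.i.d.\ given the code. Summing over the codes shows that $\E g(V,V')\le L$. Now repeat the proof of (a) with this $g$.

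(c) Couple each approximate decoding maximally with the exact one, using the same codes and stopping decisions until the first disagreement. Let $g(v,v')$ be the probability of a disagreement, given that the exact step goes from $v$ to $v'$. Then $\E g(V,V')\le\delta$.

By \eqref{eq:occ}, the expected number of altered calibration excursions is at most $n\delta/(\kappa\pi_\sS)$. Each of them changes $\widehat G_\le$ by at most $c\lambda$. The modified procedure therefore has $\E\Gamma\le8\omega+\omega\delta/\eps$. Part of the test excursion is reversed, so we apply \eqref{eq:edges} to $g(v,v')+g(v',v)$. This shows that the approximate test excursion has $W_0>\lambda$ with probability at most $\omega+2\omega\delta/\eps$. The argument leading to \eqref{eq:risk}, with $\beta=\alpha$, now bounds the risk by $(35+6\delta/\eps)\,\omega$.
\end{proof}

\end{document}
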